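\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calJ}{\mathcal{J}}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\sgn}{sgn}

\title{Oracle-Efficient Online $\ell_1$-Multicalibration\\ Beyond $T^{-1/3}$ for Every Littlestone Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online $\ell_1$-multicalibration with adversarial contexts and outcomes, for a fixed and possibly infinite class $\calH$ of binary groups. The benchmark rate for this problem is $\widetilde O(T^{-1/3})$, which is optimal when the class may grow with the horizon $T$. We show that it is not the optimal rate for any fixed class. Vanishing error requires $\calH$ to have finite Littlestone dimension $d$, and for every such class we achieve error $2^{O(d)}T^{-1/3-\gamma}$ with $\gamma=\Omega(2^{-d}/d^2)$. Conversely, some class of dimension at most $d$ forces error $\Omega_d(T^{-1/3-2^{-d}})$. The optimal exponent for dimension $d$ is therefore $1/3+2^{-(1+o(1))d}$.

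Our algorithm is oracle-efficient. It accesses $\calH$ through at most $T^5$ calls to an offline empirical risk minimization oracle and needs no assumption on the contexts. The main idea is to cancel the rounding error of one round on a later round that lies in nearly the same groups.
\end{abstract}

\section{Introduction}

Probabilistic forecasts inform decisions about individuals, and those who act on a forecast need to take it at face value. \emph{Calibration} \citep{Dawid} formalizes this need: on the rounds where the forecast is $p$, the outcomes should average to $p$. \citet{FV} showed that a randomized forecaster can reach $\ell_1$-calibration error $O(T^{-1/3})$ over $T$ adversarial rounds. This exponent stood until \citet{Dagan} improved it.

A calibrated forecaster may still err systematically on parts of the population. \emph{Multicalibration} \citep{HKRR} asks for calibration on every group in a class $\calH$. Its online version was studied by \citet{Gupta}, and the rate for finite classes was brought down to $\widetilde O(T^{-1/3})$ by \citet{Noarov} and \citet{GMS}. The latter also sought algorithms that call an offline oracle instead of enumerating $\calH$. They obtained $\widetilde O(T^{-1/4})$ for binary groups, under restrictions on the contexts.

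\citet{CLNR} then proved a lower bound of $\widetilde\Omega(T^{-1/3})$, which suggests that the improvement of \citet{Dagan} has no counterpart for multicalibration. However, their class grows with the horizon. They observe that a fixed finite class is easier, since one can calibrate each cell of its Venn diagram separately. Neither argument covers a fixed infinite class, such as the groups that specify the value of one of several categorical attributes with unbounded ranges. We therefore ask:

\begin{quote}\emph{Is $T^{-1/3}$ the right rate for any fixed class of groups? If it can be beaten, does an offline oracle suffice to beat it on adversarial contexts?}\end{quote}

We answer both questions for binary groups. Every class that can be multicalibrated at all can be multicalibrated polynomially faster than $T^{-1/3}$ by an oracle-efficient algorithm. We also determine the worst-case gain in the exponent up to a factor $O(d^2)$, where $d$ is the Littlestone dimension.

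\subsection{Online Multicalibration}

Let $\calX$ be a context space and $\calH\subseteq\{0,1\}^{\calX}$ a nonempty class of groups. The horizon $T\ge2$ is known. Round $t\in[T]$ has three steps.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The adversary, who has seen all earlier forecasts, picks $\x_t\in\calX$ and $y_t\in[0,1]$.
\item The learner sees $\x_t$ and, using private randomness, announces $p_t\in[0,1]$.
\item The outcome $y_t$ is revealed.
\end{enumerate}

\begin{definition}[$\ell_1$-Multicalibration Error]
For a transcript $\pi_T=(\x_t,y_t,p_t)_{t\le T}$, let
\[
K(\pi_T,h)=\frac1T\sum_{p}\Big|\sum_{t:\,p_t=p}h(\x_t)(y_t-p)\Big|,\qquad K(\pi_T,\calH)=\max_{h\in\calH}K(\pi_T,h).
\]
\end{definition}

Consider a complete binary tree whose internal nodes carry contexts and have outgoing edges labeled $0$ and $1$. It is \emph{shattered} if each root-to-leaf path agrees with some $h\in\calH$. The \emph{Littlestone dimension} of $\calH$ is the supremum of the depths of shattered trees \citep{Littlestone}. It is at least the VC dimension and at most $\log_2|\calH|$. We write $d\ge v\ge1$ for known upper bounds on the Littlestone and VC dimensions.

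\begin{definition}[ERM Oracle]
Given finitely many pairs $(\x_i,\kappa_i)\in\calX\times\mathbb R$, the oracle returns some $h\in\calH$ maximizing $\sum_i\kappa_ih(\x_i)$. Ties are broken by an arbitrary fixed rule. The answer is a black box that the learner can evaluate on any context.
\end{definition}

Large weights enforce constraints of the form $h(\x)=b$. One call therefore optimizes over any subclass defined by finitely many such constraints, or detects that it is empty. Running time counts arithmetic operations and evaluations of oracle answers.

\subsection{Our Results}

Our main result beats $T^{-1/3}$ for every class of finite Littlestone dimension. The exponent depends only on the VC dimension.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ and an algorithm that, for every $\calH\subseteq\{0,1\}^{\calX}$ of Littlestone dimension at most $d$ and VC dimension at most $v$, and against every adversary, achieves
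\[
\E[K(\pi_T,\calH)]\le 2^{O(d)}\,T^{-1/3-\gamma},\qquad \gamma=\frac{c}{v^2\,2^{v}}.
\]
It accesses $\calH$ only through at most $T^5$ calls to an ERM oracle. Its running time is bounded by a fixed polynomial in $T$.
\end{theorem}

Our second result shows that the gain in the exponent must decay at essentially this rate, even for a learner that knows $\calH$ and has unlimited time.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is a class $\calH_d$ of Littlestone dimension at most $d$ with the following property. For all sufficiently large $T$, an oblivious adversary forces every learner to incur
\[
\E[K(\pi_T,\calH_d)]\ge\Omega_d\big(T^{-1/3-2^{-d}}\big).
\]
\end{theorem}

Let $\rho_d$ be the supremum of all $\rho$ such that every class of Littlestone dimension at most $d$ admits error $O(T^{-\rho})$. The two theorems give
\[
\frac13+\frac{c}{d^2\,2^d}\ \le\ \rho_d\ \le\ \frac13+\frac1{2^d}.
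\]
The finiteness of $d$ and the exponential prefactor in Theorem~\ref{thm:main} are both necessary.

\begin{proposition}\label{prop:necessary}
(a) If $\calH$ has infinite Littlestone dimension, an adversary can force $\E[K(\pi_T,\calH)]\ge1/4$ for every $T$.
(b) For every $T$ and every learner that accesses the class only through an ERM oracle, there are a class of Littlestone dimension at most $\log_2(T+2)$, an oracle for it, and an input sequence with $\E[K(\pi_T,\calH)]\ge1/6$.
\end{proposition}

\paragraph{Comparison to \citet{GMS}.}
Their oracle-efficient rate of $\widetilde O(T^{-1/4})$ assumes a known finite context set or a finite separator. Either assumption makes $\calH$ finite. Theorem~\ref{thm:main} removes these assumptions and has a better exponent than their enumerative algorithm. Their oracle-efficient algorithm makes fewer calls, one per round, and its bound is polynomial in the size of the separator.

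Their oracle optimizes jointly over a group and a sign vector, which can be NP-hard even when ERM is easy \citep{Okoroafor}. Theorem~\ref{thm:main} also holds with polynomially many calls to an exact version of that oracle. Indeed, on scalar rewards it maximizes $|\sum_i\kappa_ih(\x_i)|$, and adding a large weight to one $\x_i$ at a time solves ERM over $\calH\cup\{0\}$.

\subsection{Our Techniques}

Suppose the learner is told the mean $\mu_t$ of $y_t$. Rounding it to a grid of $n$ values creates total bias $T/n$ and total noise $\sqrt{nT}$, and the two balance at $T^{2/3}$. We reduce multicalibration to this rounding problem (Theorem~\ref{thm:reduction}). We then round to $O(n)$ values with bias polynomially smaller than $T/n$ on all groups at once.

\medskip\noindent{\bf Improved Rates.}
If round $s$ rounds $\mu_s$ down to $p$, a later round $t$ with $\mu_t<p$ can cancel the bias by forecasting $p$ with small probability. Such cancellations underlie the algorithm of \citet{Dagan}. For a group $h$, however, the cancellation works only if $h(\x_s)=h(\x_t)$, and an infinite class may separate every pair of contexts.

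We color the rounds online so that each group is a function of the color on most rounds (Lemma~\ref{lem:color}). We then split each color into batches of $L$ rounds with well-separated means and cancel only inside batches. An exceptional round now spoils at most $L$ cancellations. A batch need not be contiguous in time, so we can fill most batches whenever the number of colors is well below $n$. That number is $L^{O(v2^v)}$, which forces $L$ to be a very small power of $n$. We give a rule for the rounding directions that still cancels all but a polynomially small fraction of each batch (Lemma~\ref{lem:sign}).

\medskip\noindent{\bf Oracle Efficiency.}
The noise can be controlled for any polynomially long list of groups. We show how to maintain a list of majority votes of oracle answers so that controlling the list controls all of $\calH$, at a loss of $2^{O(d)}$ (Lemma~\ref{lem:monitor}). The underlying search has depth $O(d)$ and branches $T$ ways at each level. To keep it polynomial, we follow one random branch of each node, together with a bounded number of branches that have already failed once.

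\section{Further Related Work}

\noindent{\bf Calibration.}
\citet{QV} introduced the sign-preservation game to prove lower bounds, and \citet{Dagan} used a variant to prove their upper bound. \citet{Zhang} gave an efficient algorithm beyond $T^{-1/3}$, and \citet{DF} and \citet{Chen} gave explicit exponents. A recent preprint \citep{OSC} characterizes the exponent through a record game with reciprocal weights. Our proof of Lemma~\ref{lem:sign} uses such weights, along with the halving and restarting scheme of \citet{Dagan}. We include it because we need a bound for sequences much shorter than the grid. Our choice of proxy means uses the sign-change argument of \citet{Foster} and \citet{ABH}. As in \citet{Okoroafor}, we measure residuals at a point fixed before the random draw.

\medskip\noindent{\bf Multicalibration.}
\citet{Garg}, \citet{Hu} and \citet{FP} reduce online multicalibration to an \emph{online} learner for $\calH$, and \citet{Hu} reach $\widetilde O(T^{-1/3})$ in this way. \citet{Huang} obtain faster rates on benign sequences, with worst-case rate $\widetilde O(T^{-1/3})$. \citet{Okoroafor} obtains the corresponding rate from an ERM oracle when the data are i.i.d. We know of no earlier worst-case rate beyond $T^{-1/3}$ for general infinite classes, efficient or not. Our proof of Theorem~\ref{thm:lower} follows the plan of \citet{CLNR}, in which the groups force honest forecasts and honest forecasts accumulate noise. It uses a different family of groups, of bounded dimension.

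\medskip\noindent{\bf Online Learning with Offline Oracles.}
\citet{HK} showed that offline oracles do not make adversarial online learning fast in general. \citet{Assos} and \citet{KS} gave realizable learners with $2^{O(d)}$ mistakes. Our Lemma~\ref{lem:cert} is a variant of the majority-vote construction of \citet{KS}, and Proposition~\ref{prop:necessary}(b) adapts the exponential lower bounds from this line of work. For agnostic learning, \citet{AHR} achieve regret $\widetilde O(\sqrt{2^{O(d)}T})$ with $O(T^{v+1})$ calls. Section~\ref{sec:oracle} is what keeps the degree of our polynomial independent of the class. Finally, Lemma~\ref{lem:color} is an online relative of the stable regularity lemma \citep{MS}. Its proof trains a mistake-bounded learner on a subsample, an idea related to the covers of \citet{Alon}.

\section{Reducing Multicalibration to Online Rounding}

\subsection{Online Rounding}

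Fix an integer $m\le T$ and let $\calP=\{0,1/m,\dots,1\}$. In round $t$, a \emph{rounder} receives a context $\x_t$ and a \emph{proxy} $\mu_t\in\calP$, and outputs a distribution $\w_t$ on $\calP$. It tosses coins only between rounds. Its inputs may depend on everything that happened earlier, including those coins.

The rounder has \emph{width} $N$ if the supports of $\w_1,\dots,\w_T$ always contain at most $N$ points in total. It has \emph{bias} $R$ if, however the inputs are chosen,
\[
\E\Big[\max_{h\in\calH}\sum_{p\in\calP}\Big|\sum_{t=1}^Th(\x_t)\,\w_t(p)\,(\mu_t-p)\Big|\Big]\le R.
\]

\begin{theorem}\label{thm:reduction}
A rounder of width $N\le T$ and bias $R$ yields a learner with
\[
\E[K(\pi_T,\calH)]\le\frac RT+\frac1m+2^{O(d)}\sqrt{\frac NT}\,\log T.
\]
The learner evaluates the rounder on $m+1$ proxies per round. In addition, it makes $2^{O(d)}mT^4\log T$ oracle calls and spends time $2^{O(d)}\mathrm{poly}(T)$.
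\end{theorem}

\subsection{The Reduction}

The reduction uses a procedure that replaces $\calH$ by a short list. Fix $W>0$. A \emph{gain sequence} consists of contexts $\x_t$ and functions $g_t:\{0,1\}\to[-W,W]$ for $t\in[T]$. For $f:\calX\to\{0,1\}$, put
\[
G_f(s,t)=\sum_{s<u\le t}g_u(f(\x_u)).
\]
A \emph{monitor} reads a gain sequence online and may \emph{post} functions after any round $s\ge0$. A function $f$ posted after round $s$ \emph{overshoots} if $G_f(s,t)>W$ for some $t\in[s,T]$.

\begin{lemma}\label{lem:monitor}
For $\delta\in(0,1/2)$, there is a randomized monitor that posts at most $2^{O(d)}T\log(1/\delta)$ functions, each a majority vote of $2^{O(d)}$ oracle answers. It makes $2^{O(d)}T^3\log(1/\delta)$ oracle calls and runs in time polynomial in this bound. For each gain sequence fixed in advance, with probability at least $1-\delta$, either a posted function overshoots or $\max_{h\in\calH}G_h(0,T)\le2\cdot3^{40d}\,W$.
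\end{lemma}

We prove the lemma in Section~\ref{sec:oracle}.

\paragraph{Multicalibration Algorithm.}
We run one monitor for each pair $(p,\sigma)\in\calP\times\{\pm1\}$, with $\delta=1/(2T(m+1)^{3T+1})$. Let the integer $\Lambda\ge2$ be the resulting bound on the total number of posts, and set
\[
\lambda=\tfrac14\sqrt{N/T},\qquad W=\ln(\Lambda T)/\lambda .
\]
Each post $f$ has a weight $\Pi(f)$, equal to $1$ when it is posted. Algorithm~\ref{alg:main} describes a round.

\begin{algorithm}[ht]
\caption{\textsc{Online $\ell_1$-Multicalibration by Rounding}, round $t$}\label{alg:main}
\begin{algorithmic}[1]
\State Observe $\x_t$. Let $a_t(p)=\sum_{\sigma}\sum_{f\text{ posted by }(p,\sigma)}\sigma f(\x_t)\Pi(f)$.
\State For $\mu\in\calP$, let $\w_t^\mu$ be the output the rounder would give on $(\x_t,\mu)$, and let $F(\mu)=\sum_p\w_t^\mu(p)a_t(p)$.
\If{$F(0)\le0$} set $\mu_t=\nu_t=0$.
\ElsIf{$F(1)\ge0$} set $\mu_t=\nu_t=1$.
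\Else{} find $\nu_t\in\calP$ with $F(\nu_t)>0\ge F(\nu_t+\frac1m)$, and draw $\mu_t\in\{\nu_t,\nu_t+\frac1m\}$ with $\E F(\mu_t)=0$.
\EndIf
\State Give $(\x_t,\mu_t)$ to the rounder. Forecast $p_t\sim\w_t=\w_t^{\mu_t}$ and observe $y_t$.
\State Let $z_t(p)=\I\{p_t=p\}(y_t-p)-\w_t(p)(\nu_t-p)$ for $p\in\calP$.
\For{each monitor $(p,\sigma)$}
\State Multiply the weight of each of its posts $f$ by $1+\lambda\sigma f(\x_t)z_t(p)$.
\State Give it $\x_t$ and the function $g_t(b)=\sigma b\,z_t(p)-\lambda z_t(p)^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\|z_t\|_1\le2$ and $\lambda\le1/4$, the weights stay positive and $|g_t|\le3\le W$.

\subsection{Reduction Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We first show that posts rarely overshoot. Let $Z_t$ be the total weight after round $t$, where each of the $\Lambda$ possible posts not yet made counts as $1$. Then $Z_0=\Lambda$ and $Z_t-Z_{t-1}=\lambda\sum_pa_t(p)z_t(p)$. Condition on the past and on $(\x_t,y_t)$. Since $\E[z_t(p)\mid\mu_t]=\w_t(p)(y_t-\nu_t)$, the expected increment is
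\[
\lambda\,(y_t-\nu_t)\,\E F(\mu_t).
\]
This is nonpositive in each of the three cases of the algorithm. So $Z_t$ is a nonnegative supermartingale, and by Ville's inequality it stays at most $\Lambda T$ with probability at least $1-1/T$. The bound $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$ shows that a function posted after round $s$ has weight at least $\exp(\lambda G_f(s,t))$ after round $t$. On this event, therefore, no post overshoots.

The inputs of the monitors depend on their own coins, so we apply Lemma~\ref{lem:monitor} with a union bound. Fix the randomness of the adversary and of the rounder. The inputs of all monitors are then determined by $(\nu_t,\mu_t,p_t)_{t\le T}$, which takes at most $(m+1)^{3T}$ values. With probability at least $1-1/T$, the conclusion of the lemma holds for all $2(m+1)$ monitors and all these values, including the realized one.

Hence, with probability at least $1-2/T$, all $h\in\calH$ and $p\in\calP$ satisfy
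\[
\Big|\sum_th(\x_t)z_t(p)\Big|\le\lambda\sum_tz_t(p)^2+2\cdot3^{40d}W.
\]
The left side vanishes unless $p$ lies in the support of some $\w_t$. We sum over these at most $N$ values and use $\ln(\Lambda T)=O(d+\log T)$ to get
\begin{equation}\label{eq:noise}
\sum_p\Big|\sum_th(\x_t)z_t(p)\Big|\le4\lambda T+2\cdot3^{40d}NW\le2^{O(d)}\sqrt{NT}\log T.
\end{equation}
Finally, write
\[
\I\{p_t=p\}(y_t-p)=z_t(p)+\w_t(p)(\nu_t-\mu_t)+\w_t(p)(\mu_t-p).
\]
The contribution of the first term to $TK(\pi_T,\calH)$ is bounded by \eqref{eq:noise}. The second contributes at most $T/m$, and the third at most $R$ in expectation. Since $K\le1$, the failure event adds at most $2/T$ to $\E[K]$. The resource bounds follow from $\log(1/\delta)=O(T\log T)$.
\end{proof}

\section{Online Multicalibration Beyond $T^{-1/3}$}\label{sec:improved}

We now construct the rounder and prove Theorem~\ref{thm:main}. Throughout this section, $\beta\in(0,1/48]$ and $\xi=e^{-1/(250\beta)}$.

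\begin{theorem}\label{thm:rounder}
Let $n,L$ be positive integers with $L^2\le T$ and $m=nL\le T$. There is a rounder of width $6n$ and bias
\[
R=\frac Tn\left(\frac{2\,T^{54\xi}}{L^{\beta}}+\frac{2L^{10v2^v+3}}{n}+\frac{2^{O(d)}\log T}{L}\right).
\]
It makes $O(L^{2v+2})$ oracle calls, none of which depends on the proxies, and runs in time $\mathrm{poly}(T,L^v)$.
\end{theorem}

\subsection{Coloring the Rounds}

We use the following standard results.

\begin{fact}\label{fact}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] \citep{Sauer} The class $\calH$ induces at most $(j+1)^v$ labelings on any $j$ contexts.
\item[(ii)] \citep{Assouad} The dual VC dimension of $\calH$ is less than $2^{v+1}$. Hence, for any $h_1,\dots,h_j\in\calH$, the vector $(h_1(\x),\dots,h_j(\x))$ takes at most $(j+1)^{2^{v+1}}$ values.
\item[(iii)] \citep{BPS} For each $j$ there are at most $\sum_{i\le d}\binom ji$ \emph{experts}, each a deterministic rule mapping $\x_1,\dots,\x_t$ to a bit, such that for every $\x_1,\dots,\x_j$ and $h\in\calH$, some expert outputs $h(\x_1),\dots,h(\x_j)$.
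\end{enumerate}
\end{fact}

For a list $A$ of groups, let $\maj_A$ be their pointwise majority, with ties broken toward $0$.

\begin{definition}[Certificate]
A certificate of rank $0$ is a list holding one member of $\calH$. A certificate of rank $i+1$ is a concatenation $AA'$ of two certificates of rank $i$ for which some context $\x$ satisfies $h(\x)\ne\maj_A(\x)$ for all $h\in A'$.
\end{definition}

\begin{lemma}\label{lem:cert}
Let $D=40d$ and $M=2^D$.
(a) There is no certificate of rank $D$.
(b) There is a deterministic classifier that makes fewer than $M$ mistakes on any sequence labeled by a member of $\calH$. It calls the oracle once at the start and once per mistake. It always predicts by a majority vote of some of its stored answers, of which there are fewer than $M$.
\end{lemma}

The proof is in Appendix~\ref{app:cert}. We use the classifier to make every group nearly a function of a common coloring.

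\begin{lemma}\label{lem:color}
For $k\in[T]$, there is a randomized procedure that assigns round $t$ a color $c_t$ on seeing $\x_t$. It uses at most $k^{5v2^v}$ colors and $O(k^{v+1})$ oracle calls. For adaptively chosen contexts, the quantity
\[
\mathrm{err}=\max_{h\in\calH}\ \min_{\phi:\,\mathrm{colors}\to\{0,1\}}\big|\{t:h(\x_t)\ne\phi(c_t)\}\big|
\]
satisfies $\E[\mathrm{err}]\le2^{O(d)}(T/k)\log T$.
\end{lemma}

\begin{proof}
If $k<M$, one color suffices, since $T\le MT/k$. Otherwise, divide the rounds into $k$ nonempty consecutive blocks of length at most $\lceil T/k\rceil$. After each block ends, sample one of its rounds uniformly.

During block $i$, consider the labelings $b$ that $\calH$ induces on the $i-1$ sampled contexts. There are at most $k^v$ of them, and the oracle lets us extend them one sample at a time. Let $f_b$ be the predictor of Lemma~\ref{lem:cert}(b) after training on the samples with labels $b$. Let $h_1,\dots,h_j$ be all answers stored by these classifiers, so that $j+1\le Mk^v\le k^{v+1}$. A round $t$ in block $i$ receives the color
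\[
c_t=\big(i,h_1(\x_t),\dots,h_j(\x_t)\big).
\]
By Fact~\ref{fact}(ii), there are at most $k\cdot k^{(v+1)2^{v+1}}\le k^{5v2^v}$ colors. Each value $f_b(\x_t)$ is determined by $c_t$.

Fix one of the at most $(T+1)^d$ experts of Fact~\ref{fact}(iii). In block $i$, let $b$ be its labels on the earlier samples, and take $f_b\equiv0$ if $\calH$ does not realize $b$. Let $\epsilon_i$ be the fraction of the block on which the expert disagrees with $f_b$. Let $X_i$ indicate a disagreement on the block's sampled round. Just before that round is sampled, $2^{-X_i}$ has conditional mean $1-\epsilon_i/2\le e^{-\epsilon_i/2}$. Therefore
\[
\E\big[2^{-\sum_iX_i}\,e^{\sum_i\epsilon_i/2}\big]\le1 .
\]
If the expert reproduces some $h\in\calH$ on all rounds, then $\sum_iX_i<M$, and $h$ differs from a function of the color on at most $\lceil T/k\rceil\sum_i\epsilon_i$ rounds. Summing over experts gives
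\[
\E\exp\Big(\frac{\mathrm{err}}{2\lceil T/k\rceil}\Big)\le2^M(T+1)^d .
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Choosing the Rounding Directions}

Suppose distinct integers arrive one at a time, and each receives a sign on arrival. A plus is \emph{preserved} if no later integer is smaller. A minus is preserved if no later integer is larger.

\begin{lemma}\label{lem:sign}
For integers in $\{0,\dots,2^\ell-1\}$, there is a deterministic rule under which at most $2e^{18\ell\xi}\,t^{1-\beta}$ signs are preserved after $t$ arrivals. It runs in time $\mathrm{poly}(\ell,t)$.
\end{lemma}

The proof is in Appendix~\ref{app:sign}. Since $\xi/\beta\to0$ as $\beta\to0$, the lemma gives a polynomial saving when $t$ is any fixed power of $2^\ell$, however small.

\subsection{The Rounder}

\paragraph{Algorithm.}
Run Lemma~\ref{lem:color} with $k=L^2$. Call two proxies \emph{near} if they differ by less than $2L/n$, and let $\kappa=L^2T/n\ge1$. Round $t$ is \emph{crowded} if at least $\kappa$ earlier rounds have proxies near $\mu_t$. In a crowded round, $\w_t$ is the point mass at $\mu_t$.

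The other rounds are placed in single-color \emph{batches}. A batch is \emph{open} while it has fewer than $L$ members. Each member $s$ has an \emph{anchor} $\bar p_s$, which is a multiple of $1/n$, and a \emph{debt} $b_s$. An uncrowded round $t$ proceeds as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Join the oldest open batch of color $c_t$ that contains no proxy near $\mu_t$. If there is none, start a new batch.
\item Give the integer $m\mu_t$ to the batch's own copy of the rule in Lemma~\ref{lem:sign}. Set $\bar p_t=\lfloor n\mu_t\rfloor/n$ on a plus and $\bar p_t=\lceil n\mu_t\rceil/n$ on a minus.
\item \emph{Settle} each earlier unsettled member $s$ that has a plus and $\mu_t<\mu_s$, or a minus and $\mu_t>\mu_s$. To do so, add probability $q_s=b_s/(\bar p_s-\mu_t)$ to $\w_t(\bar p_s)$.
\item Add the remaining probability $1-\sum_sq_s$ to $\w_t(\bar p_t)$, and set $b_t=(1-\sum_sq_s)(\mu_t-\bar p_t)$.
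\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:rounder}]
We first check that $\w_t$ is a distribution. Inductively, $|b_s|\le1/n$, with $b_s\ge0$ for a plus and $b_s\le0$ for a minus. When $t$ settles $s$, their proxies are not near. So $\bar p_s-\mu_t$ has the sign assigned to $s$ and has magnitude at least $(2L-1)/n\ge L/n$. Thus $0\le q_s\le1/L$. Fewer than $L$ rounds are settled at once, so the remaining probability lies in $[0,1]$, and $b_t$ satisfies the induction hypothesis.

\emph{Width.} Each proxy is near fewer than $4L^2$ points of $\calP$. Hence at most $4L^2T/\kappa=4n$ points serve as proxies of crowded rounds. There are at most $n+1$ anchors, so the width is at most $6n$.

\emph{Bias.} Crowded rounds contribute nothing. An uncrowded round $s$ contributes $h(\x_s)b_s$ at the value $\bar p_s$. If $t$ settles $s$, it contributes
\[
h(\x_t)\,q_s(\mu_t-\bar p_s)=-h(\x_t)\,b_s
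\]
at the same value. There are no other contributions. The two terms cancel whenever $h$ is constant on the batch. Since each batch has one color, $h$ is nonconstant on at most $\mathrm{err}$ batches. If $U$ uncrowded rounds are never settled, then
\begin{equation}\label{eq:bias}
\max_{h\in\calH}\sum_p\Big|\sum_th(\x_t)\w_t(p)(\mu_t-p)\Big|\le\frac{U+L\cdot\mathrm{err}}n .
\end{equation}

It remains to bound $U$. The unsettled members of a batch are exactly those whose signs are preserved. We apply Lemma~\ref{lem:sign} with $\ell=\lceil\log_2(m+1)\rceil\le3\ln T$. There are at most $T/L$ full batches, and together they contribute at most $2T\cdot T^{54\xi}L^{-\beta}$ to $U$.

When round $t$ starts a new batch, every other open batch of its color contains a proxy near $\mu_t$. Since $t$ is not crowded, there are fewer than $\kappa$ such batches. Each color therefore has at most $\kappa+1\le2\kappa$ open batches at any time. With at most $L^{10v2^v}$ colors, the batches still open at the end contribute at most
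\[
2\kappa L\cdot L^{10v2^v}=2TL^{10v2^v+3}/n
\]
to $U$. Substituting these bounds and Lemma~\ref{lem:color} into \eqref{eq:bias} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $T\ge2^{Cd}$ for a large absolute constant $C$, since otherwise $K\le1$ already gives the bound. Set
\[
\alpha=\frac1{100\,v2^v},\quad\beta=\frac1{10^4v},\quad\gamma=\frac{\alpha\beta}{12},\quad L=\lfloor T^\alpha\rfloor,\quad n=\lceil T^{1/3-4\gamma}\rceil,\quad m=nL.
\]
Then $L\ge T^\alpha/2$ and $54\xi=54e^{-40v}\le\alpha\beta/2$. Consequently,
\[
\frac{T^{54\xi}}{L^\beta}\le2T^{-6\gamma},\qquad\frac{L^{10v2^v+3}}n\le\frac{T^{0.115}}{T^{0.3}}\le T^{-6\gamma},\qquad\frac1L\le2T^{-6\gamma}.
\]
Theorems~\ref{thm:reduction} and~\ref{thm:rounder} now give
\[
\E[K(\pi_T,\calH)]\le2^{O(d)}\Big(\frac{T^{-6\gamma}}n+\sqrt{\frac nT}\Big)\log T\le2^{O(d)}\,T^{-1/3-2\gamma}\log T.
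\]
The claimed rate follows from $\ln T\le T^\gamma/\gamma$ and $1/\gamma=2^{O(d)}$. Since $m\le2T^{0.34}$, $L^{2v+2}\le T$ and $T\ge2^{Cd}$, there are at most $T^5$ oracle calls, and the running time is a fixed polynomial in $T$.
\end{proof}

\section{Oracle-Efficient Monitoring}\label{sec:oracle}

This section proves Lemma~\ref{lem:monitor}. We first describe a deterministic procedure that tries, in hindsight, to turn a large gain into a certificate. By Lemma~\ref{lem:cert}(a), it must fail at rank $D=40d$. We then trace this failure to an overshooting function that the monitor posted in time.

\subsection{From Large Gains to Certificates}

Let $B_i=2(3^i-1)W$, so that $B_0=0$ and $B_i=3B_{i-1}+4W$. A \emph{job} $J=(V,s,i)$ consists of a nonempty subclass $V\subseteq\calH$ defined by finitely many constraints, a start time $s$, and a level $i$. It \emph{ends} at the first $e\in[s,T]$ with $\max_{h\in V}G_h(s,e)\ge B_i$, if there is one. At that time,
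\begin{equation}\label{eq:end}
G_h(s,e)<B_i+W\qquad\text{for all }h\in V.
\end{equation}

A job that ends either \emph{fails} or returns a certificate of rank $i$ contained in $V$. A job of level $0$ ends at its start time and returns a member of $V$ supplied by the oracle. For $i\ge1$, let $h$ be the oracle's maximizer at the end time $e$, and proceed as follows.
\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(a)] The job $J_0=(V,s,i-1)$ ends at some $s_0\le e$. If it fails, so does $J$. Otherwise, let $A$ be its certificate and $f=\maj_A$.
\item[(b)] If $G_f(s_0,t)>W$ for some $t\in[s_0,e]$, then $J$ fails.
\item[(c)] Otherwise, let $u\in(s_0,e]$ be the first round with $h(\x_u)\ne f(\x_u)$, and put
\[
V_u=\{h'\in V:h'(\x_u)\ne f(\x_u)\}.
\]
Let $J_1=(V_u,u,i-1)$, let $e_1$ be its end time, and call $J_2=(V_u,e_1,i-1)$ its \emph{sequel}. If both fail, so does $J$. Otherwise, $J$ returns $AA'$, where $A'$ is the first certificate they return.
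\end{enumerate}

We verify that step (c) is well defined. By \eqref{eq:end} for $J_0$, we have $G_h(s_0,e)>2B_{i-1}+3W$. Since (b) did not apply, $h$ must differ from $f$ on $(s_0,e]$, so $u$ exists. The two agree on $(s_0,u)$, which gives $G_h(s_0,u)\le2W$ and hence $G_h(u,e)>2B_{i-1}+W$. As $h\in V_u$, the job $J_1$ ends at some $e_1\le e$. By \eqref{eq:end} for $J_1$, we have $G_h(e_1,e)>B_{i-1}$, so $J_2$ also ends by time $e$. The context $\x_u$ shows that $AA'$ is a certificate.

The result of a job is thus a deterministic function of the gain sequence up to its end time. Detecting the end and computing the result take $O(3^iT)$ oracle calls.

\subsection{The Monitor}

\paragraph{Algorithm.}
Let $Q=\lceil T\ln(D/\delta)\rceil$. The monitor maintains multisets $\calJ_D,\dots,\calJ_0$ of jobs, where $\calJ_D=\{(\calH,0,D)\}$. For each $J=(V,s,i)\in\calJ_i$ with $i\ge1$, it does the following.
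\begin{enumerate}\setlength{\itemsep}{0pt}
\item Add $J_0=(V,s,i-1)$ to $\calJ_{i-1}$, and draw an independent uniform $u_J\in[T]$.
\item If $J_0$ returns a certificate $A$ at time $s_0$, post $f=\maj_A$ after round $s_0$. In that case, for each $u>s_0$ with $V_u\ne\emptyset$, call $(V_u,u,i-1)$ a \emph{candidate} of $J$. Compute its result if and when it ends.
\item Add the candidate with $u=u_J$, if it exists, to $\calJ_{i-1}$.
\item When a candidate fails, add its sequel to $\calJ_{i-1}$, unless $Q$ sequels have already been added to $\calJ_{i-1}$.
\end{enumerate}
Every job is added at its start time, so these steps can be carried out online.

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
We have $|\calJ_{i-1}|\le2|\calJ_i|+Q$, so at most $2^{D+1}(Q+1)$ jobs are ever added. Each causes at most one post and has at most $T$ candidates. This gives the resource bounds.

Fix the gain sequence. Call level $i$ \emph{unlucky} if the jobs in $\calJ_i$ have more than $Q$ failing candidates in total and step 3 adds none of them. The multiset $\calJ_i$ depends only on the draws at levels above $i$. Condition on those draws, and let $n_J$ be the number of failing candidates of $J\in\calJ_i$. If $\sum_Jn_J>Q$, the level is unlucky with probability
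\[
\prod_J(1-n_J/T)\le e^{-Q/T}\le\delta/D.
\]
So, with probability at least $1-\delta$, no level is unlucky.

Suppose that no level is unlucky and no post overshoots. We claim that if $\calJ_i$ contains a failing job $J$, with $i\ge1$, then so does $\calJ_{i-1}$. A failure in (a) means that $J_0\in\calJ_{i-1}$ fails. A failure in (b) is impossible, because $f$ was posted after round $s_0$. A failure in (c) gives a failing candidate whose sequel also fails. If step 4 added the sequel, we are done. If it did not, there are more than $Q$ failing candidates, and step 3 added one of them.

Jobs of level $0$ never fail, so the job $(\calH,0,D)$ does not fail. By Lemma~\ref{lem:cert}(a), it cannot return a certificate either. It therefore never ends, and $\max_hG_h(0,T)<B_D\le2\cdot3^{40d}W$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=2^{d-1}$, and let $\calX$ be the disjoint union of the sets $\calX_q=\{0,\dots,q-1\}^r$ over $q\ge2$. The class $\calH_d$ consists of the groups
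\[
h_{q,j,a}(\x)=\I\{\x\in\calX_q\text{ and }\x(j)=a\},\qquad j\in[r],\ 0\le a<q.
\]
Each context lies in exactly $r$ groups. The root of a shattered tree of depth $k$ lies in at least $2^{k-1}$ groups, so the Littlestone dimension is at most $d$.

Take $q=\lceil(10^4T)^{1/(3r)}\rceil$ and $n=q^r$. Then $\sqrt{nT}\ge100\,T/n$, and $n\le T$ for large $T$. Identify $\calX_q$ with $\{0,\dots,n-1\}$ in base $q$, most significant digit first, and let $\mu(\x)=\frac14+\frac{\x}{2n}$. The contexts cycle through $\calX_q$. The outcomes are $y_t=\mu(\x_t)+\eta_t$, where the $\eta_t$ are independent and uniform on $\{\pm\frac14\}$.

Let $\iota(p)\in\calX_q$ be a context whose mean is closest to $p$. Call round $t$ \emph{displaced} if $\iota(p_t)\ne\x_t$, and put
\[
\Delta=\E\sum_{t\text{ displaced}}|\mu(\x_t)-p_t|.
\]
We write $K$ for $K(\pi_T,\calH_d)$.

\emph{Case 1: $\Delta>T/(128n)$.} Define
\[
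\psi(\x,p)=\sum_{j=1}^r2^{r-j}\sgn\big(\x(j)-\iota(p)(j)\big).
\]
This is zero if $\x=\iota(p)$. Otherwise the first differing digit dominates, so $|\psi(\x,p)|\ge1$ and $\psi(\x,p)$ has the sign of $\mu(\x)-p$. Since $\eta_t$ is independent of $p_t$, we get $\E\sum_t\psi(\x_t,p_t)(y_t-p_t)\ge\Delta$. On the other hand,
\[
\sum_t\psi(\x_t,p_t)(y_t-p_t)=\sum_{j,a}2^{r-j}\sum_p\sgn\big(a-\iota(p)(j)\big)\sum_{t:\,p_t=p}h_{q,j,a}(\x_t)(y_t-p)\le2^rq\,TK.
\]
Hence $\E[K]\ge1/(2^{r+7}qn)$.

\emph{Case 2: $\Delta\le T/(128n)$.} A displaced round has $|\mu(\x_t)-p_t|\ge1/(4n)$, so the expected number of displaced rounds is at most $T/32$. For $i\in\calX_q$, let
\[
S_i=\sum_t\I\{\iota(p_t)=i\}\,\eta_t,\qquad S_i'=\sum_t\I\{\x_t=i\}\,\eta_t .
\]
Each context occurs at least $T/(2n)$ times. Khintchine's inequality with its sharp constant $1/\sqrt2$ gives $\sum_i\E|S_i'|\ge\sqrt{nT}/8$. Each $S_i-S_i'$ is a sum of martingale differences. Only displaced rounds affect these sums, and each affects two of them. Thus
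\[
\sum_i\E(S_i-S_i')^2\le\frac2{16}\cdot\frac T{32}=\frac T{256}.
\]
By the Cauchy--Schwarz inequality, $\sum_i\E|S_i|\ge\sqrt{nT}/16\ge6T/n$.

A round that is not displaced has $|\mu(\x_t)-p_t|\le1/(4n)$, unless it is one of the at most $4T/n$ rounds with $\x_t\in\{0,n-1\}$. So $\E\sum_t|\mu(\x_t)-p_t|\le5T/n$. The $q$ groups $h_{q,1,a}$ partition $\calX_q$, and therefore
\[
qTK\ge\sum_p\Big|\sum_{t:\,p_t=p}(y_t-p)\Big|\ge\sum_i|S_i|-\sum_t|\mu(\x_t)-p_t| .
\]
Hence $\E[K]\ge1/(qn)$.

In both cases the theorem follows from $qn=O_d(T^{1/3+1/(3r)})$ and $1/(3r)\le2^{-d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(a) The adversary walks down a shattered tree of depth $T$ and draws each $y_t$ as a fair bit. After round $t$, it follows edge $1$ if $y_t=\I\{p_t\le1/2\}$, and edge $0$ otherwise. Let $h$ agree with the resulting path. On rounds with $h(\x_t)=1$, the residual $y_t-p_t$ has magnitude at least $1/2$ and a sign determined by $p_t$. The expected number of these rounds is $T/2$, so $\E[K(\pi_T,\calH)]\ge1/4$.

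(b) Draw independent uniform contexts from $[0,1]$ and independent fair bits $y_t$. Let $h_0\equiv0$, and for $s\in[T]$ let $h_s$ be the indicator of $\{\x_u:u<s,\ y_u=1\}\cup\{\x_s\}$. Take $\calH=\{1,h_0,\dots,h_T\}$, and let the oracle return the first maximizer in this order.

Away from $\x_{t+1},\dots,\x_T$, every $h_s$ with $s>t$ coincides with one of $h_0,\dots,h_t$. Until the learner queries or evaluates a future context, its view in round $t$ can therefore be generated from $\{1,h_0,\dots,h_t\}$. That view is independent of $y_t$ and of the future contexts, so almost surely the learner never finds one. Thus $p_t$ is independent of $y_t$. Some $h^*\in\calH$ has $h^*(\x_t)=y_t$ for all $t$, and
\[
3K(\pi_T,\calH)\ge2K(\pi_T,h^*)+K(\pi_T,1)\ge\frac1T\sum_t(2y_t-1)(y_t-p_t).
\]
The right side has mean $1/2$. Averaging yields a fixed instance with error at least $1/6$.
\end{proof}

\paragraph{Limitations and possible extensions.}
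Our bounds on $\rho_d-1/3$ differ by a factor $O(d^2)$. We have not optimized the constant $c$ or the number of oracle calls, and the improvement over $T^{-1/3}$ is asymptotic. The proofs require binary groups that depend only on the context. Groups that also depend on the forecast can force error $\Omega(T^{-1/3})$ \citep{CLNR}. We leave open which infinite real-valued classes admit a faster rate.

\appendix
\section{Missing Proofs from Section~\ref{sec:improved}}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

(a) Suppose a certificate of rank $D$ exists, and walk down it at random. At a certificate $AA'$ with witnessing context $\x$, draw a fair bit $b$. Move to $A$ if $b=\maj_A(\x)$, and to $A'$ otherwise. This produces pairs $(\x_1,b_1),\dots,(\x_D,b_D)$ and a final group $h$.

After each step, $h$ is conditionally uniform on the current list. At least half of $A$ agrees with $b$ when we move to $A$, and all of $A'$ agrees with $b$ when we move to $A'$. So $h(\x_i)=b_i$ with probability at least $3/4$. By Fact~\ref{fact}(iii), the best of at most $(eD/d)^d$ experts has at least $3D/4$ agreements in expectation.

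Each expert's number of agreements is $\mathrm{Binomial}(D,1/2)$. The maximal inequality for sub-Gaussian variables gives
\[
D/4\le\sqrt{(D/2)\,d\ln(eD/d)}.
\]
Hence $D\le8d\ln(40e)<38d$, a contradiction.

(b) The classifier keeps a stack of certificates, initially a single oracle answer, and predicts by the majority of the top certificate. After a mistake, it asks the oracle for a group consistent with all examples on which it has erred, and pushes this group as a certificate of rank $0$. It then concatenates the top two certificates for as long as their ranks are equal.

Each certificate $A$ below the top was itself on top during a mistake on some example $(\x,b)$. Thus $\maj_A(\x)\ne b$, while every group pushed since then has $h(\x)=b$. All concatenations are therefore valid. The stack behaves as a binary counter, so storing $M=2^D$ groups would create a certificate of rank $D$. By (a), fewer than $M$ groups are ever stored, and fewer than $M$ mistakes are made. \qed

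\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

Let $R_t^+$ be the set of steps $s\le t$ not followed by a smaller integer up to time $t$. Define $R_t^-$ in the same way with ``larger''. By induction on $\ell$, we construct an online rule that assigns weights $\omega_s>0$ such that, for all $t$,
\begin{equation}\label{eq:weights}
\max\Big\{\sum_{s\in R_t^+}\omega_s,\ \sum_{s\in R_t^-}\omega_s^{-1}\Big\}\le(1+18\xi)^\ell\,t^{1-\beta}.
\end{equation}
Assigning a plus exactly when $\omega_s\ge1$ then proves the lemma. For $\ell=0$ there is at most one step, which receives weight $1$.

\paragraph{The rule.}
For $\ell\ge1$, split the range into a lower and an upper half. Call $\tau\ge1$ a \emph{switch} if steps $\tau$ and $\tau+1$ lie in different halves. Put $\tau_{-1}=\tau_0=0$. Let $\tau_{i+1}$ be the first switch that is at least $2\tau_i$, or $\infty$ if there is none.

\emph{Episode} $i$ consists of the \emph{tilted phase} $(\tau_i,2\tau_i]$ and the \emph{neutral phase} $(2\tau_i,\tau_{i+1}]$. The phase of a step is known when it arrives, and each neutral phase lies in one half. In every phase we start a fresh copy of the rule for $\ell-1$ on each half. The weight $\omega_s$ is the weight given by the relevant copy times a multiplier $\theta_s$.

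In neutral phases, $\theta_s=1$. For the tilted phase of episode $i$, compute
\[
A_i^+=\sum_{s\le\tau_i,\ s\text{ lower}}\theta_s,\qquad A_i^-=\sum_{s\le\tau_i,\ s\text{ upper}}\theta_s^{-1}.
\]
Use $\theta_s=4/5$ throughout the phase if $A_i^+\ge A_i^-$, and $\theta_s=5/4$ otherwise.

\paragraph{A linear saving.}
Fix $t$ in episode $i$. Every step $s\le\tau_i$ is followed by a step in the other half, because $\tau_i<t$ is a switch. So $R_t^+$ and $R_t^-$ contain only steps that are counted in
\[
U^+(t)=A_i^++\sum_{\tau_i<s\le t}\theta_s\qquad\text{and}\qquad U^-(t)=A_i^-+\sum_{\tau_i<s\le t}\theta_s^{-1},
\]
respectively. Let $a=\min\{t-\tau_i,\tau_i\}$ be the number of tilted steps so far in this episode. We claim that
\begin{equation}\label{eq:saving}
t-U^\pm(t)\ge\tfrac18\max\{\tau_{i-1},a\}.
\end{equation}
For $i=0$ both sides vanish. For $i\ge1$, the claim at the last step of episode $i-1$ gives $A_i^\pm\le U^\pm(\tau_i)\le\tau_i-\tau_{i-1}/8$. By symmetry, assume $A_i^+\ge A_i^-$. Since $A_i^++A_i^-\le\frac54\tau_i$, we have $A_i^-\le\frac58\tau_i$. Therefore
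\[
t-U^+(t)\ge\frac{\tau_{i-1}}8+\frac a5,\qquad t-U^-(t)\ge\frac{3\tau_i}8-\frac a4\ge\frac{\tau_i}8,
\]
which proves \eqref{eq:saving}.

Define the \emph{main phase} to be the neutral phase of episode $i$ if $t>2\tau_i$, and the possibly empty neutral phase of episode $i-1$ otherwise. Let $\sigma t$ be the number of steps outside it. This number is $2a$ in the first case and $2\tau_{i-1}+a$ in the second. By \eqref{eq:saving},
\begin{equation}\label{eq:linear}
U^\pm(t)\le(1-\sigma/24)\,t.
\end{equation}

\paragraph{The induction step.}
Suppose copy $c$ has received $\rho_ct$ steps and has multiplier $\theta_c$. Each episode has at most three nonempty copies, and episode $j<i$ ends by time $2^{-(i-1-j)}t$. Hence
\[
\sum_c\sqrt{\rho_c}\le3\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le14.
\]
The steps of a copy are either all counted in $U^+(t)$ or all omitted. A step in $R_t^+$ also belongs to the corresponding set for its own copy. By the induction hypothesis,
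\[
\sum_{s\in R_t^+}\omega_s\le(1+18\xi)^{\ell-1}\,t^{1-\beta}\sum_{c\text{ counted}}\theta_c\,\rho_c^{1-\beta},\qquad\text{where}\quad\sum_{c\text{ counted}}\theta_c\rho_c=\frac{U^+(t)}t .
\]
The main phase has at most one nonempty copy. Its multiplier is $1$ and its share is $\rho=1-\sigma$, so the weighted AM--GM inequality gives $\rho^{1-\beta}\le\rho+\beta\sigma$. For every other copy we use
\[
\rho^{1-\beta}\le\tfrac{61}{60}\rho+\xi\sqrt\rho .
\]
This is immediate if $\rho^{-\beta}\le61/60$. Otherwise $\rho<e^{-1/(61\beta)}$, and then $\rho^{1/2-\beta}\le\rho^{1/4}\le\xi$. These other copies have total share $\sigma$ and multipliers at most $5/4$. With \eqref{eq:linear} and $\beta\le1/48$, we obtain
\[
\sum_{c\text{ counted}}\theta_c\,\rho_c^{1-\beta}\le1-\frac\sigma{24}+\beta\sigma+\frac54\Big(\frac\sigma{60}+14\xi\Big)\le1+18\xi .
\]
The same argument with $\theta_c^{-1}$ and $U^-(t)$ handles $R_t^-$. This proves \eqref{eq:weights}. Each arrival passes through one copy at each of the $\ell$ levels, which gives the running time. \qed

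\begin{thebibliography}{99}\small

\bibitem[Abernethy et al.(2011)]{ABH} J.~Abernethy, P.~Bartlett, and E.~Hazan. Blackwell approachability and no-regret learning are equivalent. \emph{COLT}, 2011.

\bibitem[Alon et al.(2021)]{Alon} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.

\bibitem[arXiv:2612.31356(2026)]{OSC} Optimal sequential calibration. Preprint, arXiv:2612.31356, 2026.

\bibitem[Assos et al.(2023)]{Assos} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.

\bibitem[Assouad(1983)]{Assouad} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 1983.

\bibitem[Attias et al.(2026)]{AHR} I.~Attias, S.~Hanneke, and A.~Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

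\bibitem[Ben-David et al.(2009)]{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem[Chen(2026)]{Chen} E.~Chen. Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.

\bibitem[Collina et al.(2026)]{CLNR} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem[Dagan et al.(2025)]{Dagan} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. \emph{STOC}, 2025.

\bibitem[Dai and Fishelson(2026)]{DF} E.~Dai and M.~Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.

\bibitem[Dawid(1982)]{Dawid} A.~P. Dawid. The well-calibrated Bayesian. \emph{Journal of the American Statistical Association}, 1982.

\bibitem[Farina and Perdomo(2026)]{FP} G.~Farina and J.~C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

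\bibitem[Foster(1999)]{Foster} D.~Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 1999.

\bibitem[Foster and Vohra(1998)]{FV} D.~Foster and R.~Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.

\bibitem[Garg et al.(2024)]{Garg} S.~Garg, C.~Jung, O.~Reingold, and A.~Roth. Oracle efficient online multicalibration and omniprediction. \emph{SODA}, 2024.

\bibitem[Ghuge et al.(2025)]{GMS} R.~Ghuge, V.~Muthukumar, and S.~Singla. Improved and oracle-efficient online $\ell_1$-multicalibration. \emph{ICML}, 2025.

\bibitem[Gupta et al.(2022)]{Gupta} V.~Gupta, C.~Jung, G.~Noarov, M.~Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. \emph{ITCS}, 2022.

\bibitem[Hazan and Koren(2016)]{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.

\bibitem[H\'ebert-Johnson et al.(2018)]{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

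\bibitem[Hu et al.(2025)]{Hu} L.~Hu, H.~Luo, S.~Senapati, and V.~Sharan. Efficient swap multicalibration of elicitable properties. Preprint, 2025.

\bibitem[Huang et al.(2026)]{Huang} Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.

\bibitem[Kozachinskiy and Steifer(2024)]{KS} A.~Kozachinskiy and T.~Steifer. Simple online learning with consistent oracle. \emph{COLT}, 2024.

\bibitem[Littlestone(1988)]{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.

\bibitem[Malliaris and Shelah(2014)]{MS} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the AMS}, 2014.

\bibitem[Noarov et al.(2025)]{Noarov} G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. \emph{ICML}, 2025.

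\bibitem[Okoroafor(2026)]{Okoroafor} P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\bibitem[Qiao and Valiant(2021)]{QV} M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. \emph{STOC}, 2021.

\bibitem[Sauer(1972)]{Sauer} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 1972.

\bibitem[Zhang(2026)]{Zhang} Z.~Zhang. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928, 2026.

\end{thebibliography}
\end{document}
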